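# On the attainment of Pareto values in polynomial optimization: parity and a topological Frank–Wolfe theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study existence of solutions to the problem $\mathrm{Min}_{\mathbb R^m_+}\{f(x)\mid x\in X\}$, where $X$ is $\mathbb R^n$ or another real algebraic set and $f$ is a polynomial map, not assumed proper. Let $t$ be a Pareto value such that $f(X)$ has a bounded section at some level strictly above $t$. We show that the sets of exact and of approximate solutions at $t$ have the same Euler characteristic modulo 2. Conversely, every nonempty finite simplicial pair satisfying this congruence occurs up to homotopy. Thus the homotopy type of the approximate solutions forces attainment exactly when its Euler characteristic is odd. We then prove that $f(X)+\mathbb R^m_+$ is closed whenever all nonempty strict sublevel sets of $f$ have odd Euler characteristic, provided that it is convex or all its sections are bounded. Consequently, the Frank–Wolfe theorem for convex polynomial programs, together with the absence of a duality gap, holds for polynomial programs on $\mathbb R^n$ that are convex after an arbitrary homeomorphism, or geodesically convex for an arbitrary complete metric.

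## 1 Introduction

Let $X\subset\mathbb R^n$ be a nonempty real algebraic set and let $f\colon X\to\mathbb R^m$ be a polynomial map. This paper concerns the existence of Pareto solutions to

$$\mathrm{Min}_{\,\mathbb R^m_+}\{f(x)\mid x\in X\}.\tag{VP}$$

The main case is $X=\mathbb R^n$. A necessary condition for existence is that some section $f(X)\cap(t-\mathbb R^m_+)$ be nonempty and bounded. The polynomial $(x_1x_2-1)^2+x_1^2$ shows that this is not sufficient. For arbitrary degree, the known remedies are mainly of two kinds.

The first kind controls $f$ at infinity at the optimal level. Kim, Phạm and Tuyen [12] proved that, at a bounded section, properness, two Palais–Smale conditions and $M$-tameness are equivalent and yield a Pareto solution. For constrained problems and conditions on leading terms or Newton polyhedra, see [6, 8, 11, 15] and the recent paper [10]. For $m=1$, attainment is characterized through the tangency variety in [19].

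The second kind extends the theorem of Frank and Wolfe [9]. A feasible convex polynomial program that is bounded from below has a solution [3]; see [2] for quasi-convex polynomials. Lee, Sisarat and Jiao [14, Theorem 3.1] deduced that, for convex polynomial data, a nonempty bounded section suffices for a Pareto solution. These results need no compactness, and they fail for convex semi-algebraic functions such as $x+\sqrt{1+x^2}$. Their proofs use the behaviour of polynomials along straight lines.

We show that straight lines are not needed. Attainment already follows from a topological property of the sublevel sets.

**Contribution.** Write $\mathbf 1=(1,\dots,1)$ and $\{f<t\}=\{x\in X\mid f_i(x)<t_i\text{ for all }i\}$.

(a) Let $t$ be a Pareto value such that the section at $t+\epsilon_0\mathbf 1$ is bounded for some $\epsilon_0>0$. Then
$$\chi(f^{-1}(t))\equiv\chi\{f<t+\epsilon\mathbf 1\}\pmod 2$$
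for small $\epsilon>0$ (Theorem 3.1). In particular, $t$ is attained when the right-hand side is odd.

(b) If the degree and the number of variables are unrestricted, there is no other homotopy relation between exact and approximate solutions, even for one polynomial on $\mathbb R^n$ (Theorem 3.2). This determines all homotopy types that force attainment (Corollary 3.1).

(c) Suppose that every nonempty set $\{f<t\}$ has odd Euler characteristic, and that $f(X)+\mathbb R^m_+$ is convex or has only bounded sections. Then $f(X)+\mathbb R^m_+$ is closed, every Pareto value is attained, and the necessary condition above is sufficient (Theorem 4.1).

(d) On $\mathbb R^n$, the conclusions of (c) hold if the $f_i$ become convex after a common homeomorphism, or are geodesically convex for a common complete metric (Corollary 4.2). Neither the homeomorphism nor the metric has to be semi-algebraic. This contains the existence theorems of [3] and [14] quoted above. The conclusions also hold if all sections are bounded and no *strictly dominated* level is a critical or tangency level (Theorem 4.2). Unlike [12], this imposes no condition at infinity at the Pareto values themselves.

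The source of the parity is classical. It goes back to Sullivan [20] and was developed by Akbulut and King [1] and by McCrory and Parusiński [16, 17]. Related mod 2 arguments prove surjectivity theorems [13]. Statement (a) is a short consequence of this theory, although we have not seen it applied to optimization. The main work lies in (b) and (c).

Section 2 collects the tools. Section 3 proves (a) and (b), Section 4 proves (c) and (d), and Section 5 contains closing remarks.

## 2 Preliminaries

Inequalities between vectors, strict or not, are understood coordinatewise. For an index set $H$, we write $t_H$ and $f_H$ for the corresponding subvectors. The *section* of $A\subset\mathbb R^m$ at $t$ is $[A]_t:=A\cap(t-\mathbb R^m_+)$. All congruences are modulo 2.

If $F$ is a polynomial, we identify $X\setminus F^{-1}(0)$ with the algebraic set $\{(x,y)\in X\times\mathbb R\mid yF(x)=1\}$. In particular, our results for general $X$ cover rational maps whose denominators do not vanish on $X$.

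We use standard semi-algebraic geometry [4, 7]. A property holds *generically* if it fails only on a semi-algebraic set with empty interior. The symbol $\chi$ denotes the usual, homotopy invariant Euler characteristic, with $\chi(\emptyset)=0$. For a semi-algebraic set partitioned into cells $C$, put $\chi_c:=\sum(-1)^{\dim C}$. This invariant is additive and multiplicative. It equals $\chi$ on compact sets, is $\pm1$ on nonempty relatively open convex sets, and vanishes on half-open intervals.

**Theorem 2.1 (Hardt; see [4, Section 9.3], [7, Chapter 9]).** *For every continuous semi-algebraic map $g\colon A\to\mathbb R^k$, there is a finite semi-algebraic partition of $\mathbb R^k$ over each piece of which $g$ is semi-algebraically trivial. The analogous statement holds in every o-minimal expansion of the real field.*

Hence, in a semi-algebraic family of sets, $\chi_c$ is a semi-algebraic function of the parameter with finitely many values. If $E:=\{s\mid\chi_c(g^{-1}(s))\text{ is odd}\}$, then
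$$\chi_c(g^{-1}(B))\equiv\chi_c(E\cap B)\quad\text{for every semi-algebraic }B.\tag{1}$$
If $k=1$, then, since $\chi_c([C,+\infty))=0$,
$$\chi_c\{x\in A\mid g(x)<C\}=\chi_c(A)\quad\text{for all large }C.\tag{2}$$

**Theorem 2.2 (see [1, 2.3.2], [17, Theorem 1.2]).** *If $F$ is a polynomial function on a real algebraic set, then the parity of $\chi_c(F^{-1}(y))$ is constant for $y$ outside a finite set. In particular, if $F\ge0$, this number is even for all but finitely many $y$.*

We recall the reason. Conjugation acts freely on the non-real points of the complexified fibre, so the real and complex fibres have congruent $\chi_c$. All but finitely many complex fibres are homeomorphic [21]. For the last assertion, compare with the empty fibres over $y<0$.

**Lemma 2.1 (after Sullivan [20]).** *If $O$ is an open semi-algebraic subset of a real algebraic set, then $\chi(O)\equiv\chi_c(O)$.*

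*Proof.* We may assume that $O$ is not compact. Theorem 2.2 with $F=\|x-a\|^2$ shows that the link of each $a\in O$ has even Euler characteristic. Triangulate the one-point compactification of $O$, with $\infty$ as a vertex. Let $n(\sigma)$ be the number of simplices having $\sigma$ as a proper face. The link of an interior point of $\sigma$ has Euler characteristic congruent to $n(\sigma)$.

Every simplex has an even number of nonempty proper faces, so $\sum_\sigma n(\sigma)$ is even. Thus the link of $\infty$ also has even Euler characteristic. That characteristic equals $\chi(O)-\chi_c(O)$. ∎

**Lemma 2.2.**

(i) *If an increasing family $A_\tau$, $0\le\tau\le1$, is topologically trivial, then $A_0\subset A_1$ is a homotopy equivalence.*

(ii) *Let $u,v\ge0$ be continuous semi-algebraic functions on a set $A$. The inclusions among the sets $\{u<\epsilon\}$, for small $\epsilon>0$, are homotopy equivalences. If $u$ and $v$ tend to zero along the same sequences, then $\{u<\epsilon\}$ and $\{v<\epsilon\}$ are homotopy equivalent for small $\epsilon>0$.*

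*Proof.* In (i), a trivialization gives a homotopy from the inclusion to a homeomorphism. With Theorem 2.1, this proves the first claim of (ii). For the second, choose small sublevel sets $U_1\subset V_1\subset U_2\subset V_2$ of $u$ and $v$ alternately. Since $U_1\subset U_2$ and $V_1\subset V_2$ are homotopy equivalences, so is $V_1\subset U_2$. ∎

Closed semi-algebraic pairs have the homotopy extension property. We use two standard consequences. A map of such pairs that is a homotopy equivalence on both members is an equivalence of pairs. Also, the following *gluing principle* holds: if semi-algebraic sets $A,B$ are closed in $A\cup B$ and $A\cap B\subset B$ is a homotopy equivalence, then so is $A\subset A\cup B$.

## 3 Pareto values and Euler characteristics

### 3.1 The parity law

**Definition 3.1 (see [12]).** A point $t\in\operatorname{cl}f(X)$ is a *Pareto value* of (VP) if $f(x)\le t$ implies $f(x)=t$. It is *attained* if $t\in f(X)$. The points of $f^{-1}(t)$ are then *Pareto solutions*.

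The next proposition belongs to the calculus of links in [16]. We give a direct proof of the form we need, in which $f$ is not proper.

**Proposition 3.1.** *Let $\rho\colon\operatorname{cl}f(X)\to[0,+\infty)$ be continuous and semi-algebraic, with $\{\rho\le\epsilon_0\}$ compact for some $\epsilon_0>0$. Then*
$$\chi_c\{\rho\circ f<\epsilon\}\equiv\chi_c\{\rho\circ f=0\}\quad\text{for all small }\epsilon>0.$$

*Proof.* Put $D:=\{\rho\le\epsilon_0\}$ and $B:=\{\rho=0\}$. Let $E$ be the set of $s$ for which $\chi_c(f^{-1}(s))$ is odd. If $B=\emptyset$, both sets in the statement are empty.

Otherwise, triangulate $D$ compatibly with $B$ and $E\cap D$. After a barycentric subdivision, every simplex with all its vertices in $B$ lies in $B$. Below, simplices are open.

Fix a simplex $\sigma\subset B$ and a point $s\in\sigma$. On $f^{-1}(D)$, let $u:=\|f-s\|^2$, and let $v(x)$ be the Euclidean distance between the points of the triangulating polyhedron that correspond to $f(x)$ and $s$. Small strict sublevel sets of $u$ and $v$ are open in $X$, because $D$ is a neighbourhood of $s$ in $\operatorname{cl}f(X)$. Lemmas 2.1 and 2.2, followed by Theorems 2.1 and 2.2, give
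$$\chi_c\{v<\epsilon\}\equiv\chi_c\{u<\epsilon\}\equiv\chi_c(f^{-1}(s)).$$
In the polyhedron, a small ball about $s$ meets exactly the simplices having $\sigma$ as a face, each in a relatively open convex set. By (1), the left-hand side counts those contained in $E$, modulo 2. The right-hand side is the contribution of $\sigma$ itself. Therefore
$$\#\{\tau\subset E\mid\sigma\text{ is a proper face of }\tau\}\ \text{ is even}.\tag{3}$$

Sum (3) over all $\sigma\subset B$. A simplex $\tau\subset E$ with $j$ vertices in $B$ is counted $2^j-2$ times if $\tau\subset B$, and $2^j-1$ times otherwise. Hence the number $N$ of simplices $\tau\subset E$ with vertices both in and outside $B$ is even.

Let $w\colon D\to[0,1]$ be the sum of the barycentric coordinates at the vertices outside $B$. The functions $w$ and $\rho$ have the same zeros on the compact set $D$. Lemmas 2.1 and 2.2 and formula (1) now yield
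$$\chi_c\{\rho\circ f<\epsilon\}\equiv\chi_c\{w\circ f<\epsilon\}\equiv\chi_c(f^{-1}(B))+N.\qquad∎$$

**Theorem 3.1.** *Let $t$ be a Pareto value of (VP) such that $[f(X)]_{t+\epsilon_0\mathbf 1}$ is bounded for some $\epsilon_0>0$. Then*
$$\chi(f^{-1}(t))\equiv\chi\{f<t+\epsilon\mathbf 1\}\quad\text{for all small }\epsilon>0.$$
*If the right-hand side is odd, then $t$ is attained.*

*Proof.* Apply Proposition 3.1 to $\rho(s):=\max\{0,s_1-t_1,\dots,s_m-t_m\}$. Since $t$ is a Pareto value, $\{\rho\circ f=0\}$ is the algebraic set $f^{-1}(t)$. Lemma 2.1 replaces $\chi_c$ by $\chi$ on both sides. ∎

**Example 3.1.**

(i) For $f=(x_1x_2-1)^2+x_1^2$ and $0<\epsilon<1$, the coordinates $(x_1,x_1x_2-1)$ identify $\{f<\epsilon\}$ with two open half-discs. The solution set is empty, and the congruence reads $0\equiv2$.

(ii) Let $f=(x_1+x_1^2x_2)^2$, the square of Broughton's polynomial [5]. The open set $\{f<\epsilon\}$ meets every vertical line in a nonempty interval, so it is contractible. The solution set consists of a line and two branches of a hyperbola. The congruence reads $3\equiv1$.

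### 3.2 Parity is the only restriction

We first show that algebraic constraints can be removed without changing the homotopy type of the approximate solutions.

**Lemma 3.1.** *Let $g,h$ be polynomials on $\mathbb R^n$ with $X:=h^{-1}(0)\neq\emptyset$, and put*
$$p_k:=g^2+(2+\|x\|^2)^kh^2.$$
*For every large integer $k$, the inclusion $X\cap\{g^2<\epsilon\}\subset\{p_k<\epsilon\}$ is a homotopy equivalence for all small $\epsilon>0$.*

*Proof.* Write $X(\epsilon):=X\cap\{g^2<\epsilon\}$ and $A(k,\epsilon):=\{p_k<\epsilon\}$. With $k$ real, the family $A(k,\epsilon)$ is definable in the real exponential field, which is o-minimal [22]. By Theorem 2.1 and cell decomposition, it is trivial over a set $\{k>k_0,\ 0<\epsilon<\theta(k)\}$ with $\theta$ continuous and positive. Lemma 2.2(i) shows that
$$A(k',\epsilon')\subset A(k,\epsilon)\ \text{ is a homotopy equivalence}\tag{4}$$
whenever $k_0<k\le k'$ and $0<\epsilon'\le\epsilon<\min_{[k,k']}\theta$.

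Choose a closed semi-algebraic neighbourhood $T$ of $X$ and a continuous semi-algebraic retraction $r\colon T\to X$ [7, Chapter 8]. For an integer $k\ge0$, the function
$$\omega_k(x):=\max_{z\in[x,r(x)]}p_k(z)-g(x)^2$$
is continuous, semi-algebraic and nonnegative on $T$, and vanishes on $X$.

By the Łojasiewicz inequality and the polynomial growth of continuous semi-algebraic functions on closed sets [4, Section 2.6], there is an integer $a\ge1$ such that $\omega_k^a\le(2+\|x\|^2)^{k'}h^2$ on $T$ for all large $k'$. Likewise, $(2+\|x\|^2)^{k'}h^2\ge1$ outside $T$ for large $k'$. For such $k'$ and for $\epsilon\le1$, we obtain
$$x\in A(k',\epsilon)\ \Longrightarrow\ x\in T\ \text{ and }\ [x,r(x)]\subset A(k,\epsilon+\epsilon^{1/a}).\tag{5}$$

Now fix a large $k$ and a small $\epsilon$, and let $\iota\colon X(\epsilon)\to A(k,\epsilon)$ be the inclusion. By (5) for the pair of exponents $(0,k)$, the map $r$ sends $A(k,\epsilon)$ into $X(\epsilon+\epsilon^{1/a})$. The composite $r\circ\iota$ is a homotopy equivalence by Lemma 2.2(ii), so $\iota$ has a left homotopy inverse.

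By (5) for the pair $(k,k')$, with $k'$ large and $\epsilon'$ small, the equivalence (4) is homotopic along segments to $\iota\circ r$. So $\iota$ also has a right homotopy inverse. ∎

**Theorem 3.2.** *Let $K$ be a nonempty finite simplicial complex and let $L$ be a subcomplex, possibly empty. The following are equivalent:*

(i) $\chi(K)\equiv\chi(L)$.

(ii) *There is a polynomial $p$ on some $\mathbb R^n$, with $\inf p=0$, such that the pair $(\{p<\epsilon\},\{p=0\})$ is homotopy equivalent to $(|K|,|L|)$ for all small $\epsilon>0$.*

*Proof.* Theorem 3.1 gives (ii)⇒(i). Assume (i). By Lemma 3.1, it is enough to construct an algebraic set $X$ and a polynomial $g\ge0$ on $X$ such that $(\{g<\epsilon\},\{g=0\})\simeq(|K|,|L|)$ for small $\epsilon>0$. We first obtain this pair together with some extra contractible components. We then absorb those components two at a time.

*Step 1: an algebraic model of the pair.* Let $V$ be the vertex set of $K$, and regard simplices as nonempty subsets of $V$. Put
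$$W_K:=\Big\{x\in\mathbb R^V\ \Big|\ \sum_v x_v=1,\ \operatorname{supp}x\in K\Big\},$$
and define $W_L$ in the same way. Both are finite unions of affine subspaces. Moving $x$ along a segment to its normalized positive part deforms $(W_K,W_L)$ onto $(|K|,|L|)$.

In the variables $z=(x,s,y)\in\mathbb R^V\times\mathbb R^2$, define
$$q(z):=y\prod_{v\in V}(x_v^2+s),\qquad Y:=\{z\mid x\in W_K,\ s\,q(z)=1\},\qquad Z:=W_L\times\mathbb R^2.$$
The set $X_0:=Y\cup Z$ is algebraic. Its part with $s=0$ is $S:=W_L\times\{0\}\times\mathbb R$.

*Step 2: the set $X_0\cap\{|s|<\delta\}$.* Let $\mathcal E$ consist of the vectors $e\in\{-1,0,1\}^V$ that have support in $K$ and at least one positive entry. For each $e\in\mathcal E$, choose $x^e\in W_K$ with sign vector $e$. Let $\delta>0$ be smaller than $|V|^{-2}$ and than all nonzero numbers $(x^e_v)^2$.

The set $Y^+:=Y\cap\{0<s<\delta\}$ is homeomorphic to $W_K\times(0,\delta)$.

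On $Y\cap\{-\delta<s<0\}$, use the coordinates $x$ and $\eta:=\sqrt{-s}$. They are subject to $x\in W_K$, $0<\eta<\sqrt\delta$, and $|x_v|\neq\eta$ for all $v$. Some $x_v$ exceeds $\eta$, since $\sum x_v=1$. Thus this set splits into open and closed pieces $C_e$, $e\in\mathcal E$, given by
$$e_vx_v>\eta\ \text{ if }e_v\ne0,\qquad |x_v|<\eta\ \text{ if }e_v=0.$$
These conditions are convex and imply $\operatorname{supp}x^e\subset\operatorname{supp}x$. Hence $C_e$ is star-shaped about $(x^e,\sqrt\delta/2)$. For the same reason, $C_e\cap Z$ is star-shaped if $\operatorname{supp}e\in L$, and it is empty otherwise.

Put
$$M:=Y^+\cup\big(Z\cap\{|s|<\delta\}\big)\cup\bigcup_{\operatorname{supp}e\in L}C_e.$$
The inclusion of $Y^+\cap Z\cong W_L\times(0,\delta)$ in $Z\cap\{|s|<\delta\}$ is a homotopy equivalence. By repeated use of the gluing principle, so is $Y^+\subset M$. Consequently, projection to $x$ is a homotopy equivalence $(M,S)\to(W_K,W_L)$.

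The rest of $X_0\cap\{|s|<\delta\}$ consists of the contractible components $C_e$ indexed by $\mathcal E':=\{e\in\mathcal E\mid\operatorname{supp}e\notin L\}$. By (i), their number is even:
$$|\mathcal E'|=\sum_{\sigma\in K\setminus L}(2^{|\sigma|}-1)\equiv\chi(K)-\chi(L)\equiv0.$$

*Step 3: absorbing the extra components.* Write $|\mathcal E'|=2N$, and choose a bijection $e\mapsto(\ell_e,j_e)$ from $\mathcal E'$ onto $\{-1,1\}\times\{1,\dots,N\}$. Choose polynomials $\ell(x)$ and $j(x)$ with $\ell(x^e)=\ell_e$ and $j(x^e)=j_e$. Put $a(x):=\prod_{e\in\mathcal E'}\|x-x^e\|^2$. Define the algebraic sets
$$X_1:=\big\{\big(z,\ \ell(x)s^2,\ \ell(x)q(z)^2,\ j(x),\ a(x),\ s^4\big)\ \big|\ z\in X_0\big\},$$
$$X_2:=\big\{(z,\ u,\ w,\ i,\ 0,\ u^2)\ \big|\ z\in\mathbb R^V\times\mathbb R^2,\ uw=1,\ i\in\{1,\dots,N\}\big\}.$$
Let $X:=X_1\cup X_2$, and let $g$ be the last coordinate. We identify $X_1$ with $X_0$. Then $g\ge0$ on $X$, and $\{g=0\}=S$.

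A point of $X_0$ with $a(x)=0$ has $x=x^e\notin W_L$ for some $e\in\mathcal E'$. It therefore lies in $Y$, where $q=1/s$, and so it belongs to $X_2$. It follows that $X_1\cap X_2$ is the union of the curves $\Gamma_e:=Y\cap\{x=x^e\}$, $e\in\mathcal E'$.

The set $X_1\cap\{g<\delta^4\}$ was described in Step 2. The set $X_2\cap\{g<\delta^4\}$ has the contractible components
$$O_e:=X_2\cap\{i=j_e,\ 0<\ell_eu<\delta^2\},\qquad e\in\mathcal E'.$$
The intersection $O_e\cap X_1=\Gamma_e\cap\{|s|<\delta\}$ consists of two arcs. The arc with $s<0$ lies in $C_e$, and the arc with $s>0$ lies in $M$.

Thus the sets $O_e\cup C_e$ are pairwise disjoint and contractible, and each meets $M$ in one arc. By the gluing principle, $M\subset X\cap\{g<\delta^4\}$ is a homotopy equivalence. This holds for every small $\delta$, which completes the proof. ∎

**Corollary 3.1.** *Fix $m\ge1$ and a nonempty finite simplicial complex $K$. The following are equivalent:*

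(i) *$\chi(K)$ is odd.*

(ii) *For every $n$ and every polynomial map $f\colon\mathbb R^n\to\mathbb R^m$, a Pareto value $t$ is attained whenever, for all small $\epsilon>0$, the section $[f(\mathbb R^n)]_{t+\epsilon\mathbf 1}$ is bounded and $\{f<t+\epsilon\mathbf 1\}\simeq|K|$.*

*Proof.* If $\chi(K)$ is odd, use Theorem 3.1. If it is even, apply Theorem 3.2 with $L=\emptyset$, and take $f=(p,\dots,p)$ and $t=0$. ∎

**Remark 3.1.** Theorem 3.2 is in the spirit of the realization theorems in [1], which concern the homeomorphism types of algebraic sets. There, Sullivan's parity condition is only the first of many obstructions [17]. For the homotopy question considered here, it is the only one.

## 4 Existence of Pareto solutions

Put $U:=f(X)+\mathbb R^m_+$. Note that $\{f<t\}\neq\emptyset$ exactly when $t\in\operatorname{int}U$. We call such levels *strictly dominated*.

Call an index $i$ *free* if $f_i$ is unbounded from below on every nonempty set $\{f<t\}$. Equivalently, $\operatorname{cl}U$ is invariant under all translations along the $i$th axis. Let $I$ be the set of free indices and $J$ its complement. We consider two conditions.

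**(O)** Every nonempty set $\{f<t\}$, $t\in\mathbb R^m$, has odd Euler characteristic.

**(B)** Either $J=\emptyset$, or all sections of $f_J(X)$ are bounded.

**Lemma 4.1.** *Condition (B) holds if all sections of $f(X)$ are bounded. It also holds if $\operatorname{cl}U$ is convex.*

*Proof.* In the first case, no index is free. In the second, suppose that $f_J(x^k)$ is unbounded but bounded from above. The points with $J$-part $f_J(x^k)$ and $I$-part zero belong to $\operatorname{cl}U$. Hence the recession cone of $\operatorname{cl}U$ contains a vector $-d$, where $d\ge0$ is nonzero and supported in $J$. This cone is convex and contains $\mathbb R^m_+$. So every $j$ with $d_j>0$ is free, a contradiction. ∎

**Theorem 4.1 (topological Frank–Wolfe theorem).** *Let $f$ be a polynomial map on a nonempty real algebraic set $X$, satisfying (O) and (B). Then:*

(i) *$f(X)+\mathbb R^m_+$ is closed;*

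(ii) *every Pareto value of (VP) is attained;*

(iii) *(VP) has a Pareto solution if and only if $f(X)$ has a nonempty bounded section.*

*For $1\le k<m$ and arbitrary real numbers $b_i$, the same three statements hold for the objectives $(f_1,\dots,f_k)$ on the set $\{x\in X\mid f_i(x)\le b_i,\ i>k\}$.*

*Proof.* Let $t\in\operatorname{cl}U$. We must find $x\in X$ with $f(x)\le t$. If $J=\emptyset$, we lower the free objectives one after another and obtain $\{f<t\}\ne\emptyset$. So assume $J\neq\emptyset$.

By (B), the section $[\operatorname{cl}f_J(X)]_{t_J}$ is nonempty and compact. Let $p$ minimize the sum of the coordinates on it. On $\operatorname{cl}f_J(X)$, the function
$$\phi(s):=\max_{j\in J}(s_j-p_j)$$
is nonnegative, vanishes only at $p$, and has compact sublevel sets. Put $u:=\phi\circ f_J$. Then $S:=\{u=0\}=f_J^{-1}(p)$ is algebraic. We will show that $S$ is nonempty and that the free objectives can be lowered simultaneously *on $S$*.

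*Step 1. For every $H\subset I$, $c\in\mathbb R^H$ and $\epsilon>0$,*
$$\chi_c\{u<\epsilon,\ f_H<c\}\equiv1.\tag{6}$$

For $H=I$, this is a strict sublevel set of $f$. It is nonempty because the indices in $I$ are free, so (O) and Lemma 2.1 apply. For $H\neq I$, add the constraint $\max_{i\in I\setminus H}f_i<C$ with $C$ large, and use (2).

*Step 2.* Let $\emptyset\ne H\subset I$. For $a<b$ in $\mathbb R^H$, let $\mu(a,b)$ be the value of
$$\chi_c\{0<u<\epsilon,\ a<f_H<b\}$$
for small $\epsilon>0$. *We claim that $\mu(a,b)$ is generically even.*

The function $\mu$ is semi-algebraic with finitely many values, so it suffices to show that it is even on a dense set. Fix $a<b$. By cell decomposition and the Łojasiewicz inequality, the function
$$(\delta,\epsilon)\mapsto\chi_c\{0<u<\epsilon,\ a-\delta\mathbf 1<f_H<b+\delta\mathbf 1\}$$
is constant on a set $\{0<\delta<\delta_0,\ 0<\epsilon\le\delta^N\}$, for some integer $N\ge1$.

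Apply Proposition 3.1 to the map $(f_J,f_H)$ on $X\setminus S$, viewed as an algebraic set, with
$$\rho(s):=\max\Big\{\phi(s_J)^{1/N},\ \max_{i\in H}(a_i-s_i),\ \max_{i\in H}(s_i-b_i)\Big\}.$$
The composite of $\rho$ with this map has no zeros. Its strict sublevel set at $\delta$ is the set above with $\epsilon=\delta^N$. Thus $\mu(a-\delta\mathbf 1,b+\delta\mathbf 1)$ is even for all small $\delta>0$, which proves the claim.

*Step 3. For every $H\subset I$, the number $n_H(c):=\chi_c(S\cap\{f_H<c\})$ is odd for generic $c\in\mathbb R^H$.*

We argue by induction on $|H|$. For $H=\emptyset$, the assertion is that $\chi_c(S)$ is odd. This follows from (6) and Proposition 3.1, applied to $f_J$ and $\phi$.

Let $H\neq\emptyset$, and take $a<c<C$ in $\mathbb R^H$. For $G\subset H$, let $c^G$ have coordinates $C_i$ for $i\in G$ and $c_i$ otherwise. The indicator function of $\{c\le f_H<C\}$ is congruent to the sum over $G$ of the indicators of $\{f_H<c^G\}$. It is also congruent to the sum of the indicators of $\{a<f_H<c^G\}$.

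Restrict both sums to $\{0<u<\epsilon\}$, with $\epsilon$ small, and take $\chi_c$. By (6),
$$\sum_{G\subset H}\big(1+n_H(c^G)\big)\equiv\sum_{G\subset H}\mu(a,c^G).$$
By Step 2, the right-hand side is even for generic $(a,c,C)$. The left-hand side does not involve $a$, and $2^{|H|}$ is even. Hence, for generic $c$,
$$\sum_{G\subset H}n_H(c^G)\equiv0\quad\text{for generic }C>c.\tag{7}$$
Fix such a $c$. By induction, we may also assume that $n_{H\setminus G}(c_{H\setminus G})$ is odd for every $G\ne\emptyset$.

Number the elements of $H$ as $1,\dots,l$. Choose $C_1$ large, then $C_2$ large depending on $C_1$, and so on. By (2), the constraints $f_i<C_i$, $i\in G$, can then be deleted in decreasing order of $i$ without changing $\chi_c$. Thus
$$n_H(c^G)=n_{H\setminus G}(c_{H\setminus G})\quad\text{for all }G\subset H.\tag{8}$$
The set of $C>c$ satisfying (8) is semi-algebraic. It has dimension $l$, since each successive coordinate may range over a half-line. So some $C$ satisfies both (7) and (8). This gives $n_H(c)\equiv2^l-1\equiv1$ and completes the induction.

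*Step 4.* Take $H=I$ and a generic $c<t_I$. By Step 3, there is $x\in S$ with $f_I(x)<c$. Then $f(x)\le t$, which proves (i).

A Pareto value $t$ lies in $\operatorname{cl}U=U$. Hence $f(x)\le t$ for some $x$, and so $f(x)=t$. This proves (ii).

If $[f(X)]_{\bar t}$ is nonempty and bounded, then $[U]_{\bar t}$ is nonempty and compact. A minimizer of the sum of the coordinates on it is an attained Pareto value. Conversely, the section at an attained Pareto value is a single point. This proves (iii).

For the constrained problem, the image plus $\mathbb R^k_+$ is the closed set $\{s\mid(s,b)\in U\}$. The proofs of (ii) and (iii) used only closedness. ∎

**Example 4.1.** Condition (B) cannot be omitted. Let $X$ be the disjoint union of two copies of $\mathbb R\setminus\{0\}$ and a point. Define $f$ on these three pieces by $(u,-1/u)$, $(u^2-2,0)$ and $(0,0)$, respectively.

The first piece contributes to $\{f<t\}$ one interval if $t_1>0$, and another if $t_2>0$. The point contributes when both inequalities hold. The second piece contributes either nothing or two intervals, the latter only if $t_2>0$. Hence (O) holds.

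The section at $(-1,0)$ is the bounded set $(-2,-1]\times\{0\}$, yet there is no Pareto solution. The Pareto value $(-2,0)$ also shows that the boundedness assumption in Theorem 3.1 is needed.

We next derive (O) from first-order conditions. Let $X$ be nonsingular and connected, with a complete Riemannian metric. Let $d(x)$ be the distance from a fixed point. For $f(x)\le t$, put
$$\partial(x,t):=\operatorname{conv}\{\nabla f_i(x)\mid f_i(x)=t_i\},\qquad\nu(x,t):=\operatorname{dist}(0,\partial(x,t)),$$
where $\nu=+\infty$ if no index is active. We use one-sided versions of the sets considered in [12].

**Definition 4.1.** Below, sequences satisfy $f(x^k)\le t^k$, $t^k\to t$ and $d(x^k)\to\infty$.

- $t\in K_0^+(f)$ if $0\in\partial(x,t)$ for some $x$ with $f(x)\le t$.
- $t\in K_\infty^+(f)$ if $d(x^k)\,\nu(x^k,t^k)\to0$ for some sequence.
- When $X$ is Euclidean space, $t\in T^+_\infty(f)$ if $0\in\partial(x^k,t^k)+\mathbb R_+x^k$ along some sequence.

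A level $t$ is *regular* if $t\notin K_0^+(f)\cup K^+_\infty(f)$, or if $X$ is Euclidean space and $t\notin K_0^+(f)\cup T_\infty^+(f)$.

The following lemma is the usual deformation argument of critical point theory.

**Lemma 4.2.** *If $t+\tau\mathbf 1$ is regular for all $\tau\ge0$, then $\{f<t\}\subset X$ is a homotopy equivalence.*

*Proof.* Put $\psi:=\max_i(f_i-t_i)$. Write $\partial(x)$ and $\nu(x)$ for the above objects at the level $t+\psi(x)\mathbf 1$. Fix $\tau\ge0$. Closed bounded sets are compact, so regularity gives $\delta>0$ such that one of the following holds on $\Sigma:=\{|\psi-\tau|<2\delta\}$:

1. $(1+d)\,\nu$ is bounded from below by a positive constant;
2. $\nu>0$, and $0\notin\partial(x)+\mathbb R_+x$ whenever $\|x\|\ge R$, for some $R>0$.

By separation, each $x\in\Sigma$ has a tangent vector $v$ with $\langle\nabla f_i(x),v\rangle<-1$ for all active $i$. In case 1, we can require $\|v\|<C(1+d(x))$ with $C$ fixed. In case 2, we can require $\langle v,x\rangle<0$ if $\|x\|\ge R$.

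These conditions are convex in $v$. They persist near $x$, because no new index becomes active there. A partition of unity gives a smooth vector field on $\Sigma$ satisfying them. Multiply it by a cutoff function with values in $[0,1]$, supported in $\Sigma$ and equal to 1 on $\{|\psi-\tau|\le\delta\}$.

In both cases the flow exists for all positive times and does not increase $\psi$. At time $2\delta$, it maps $\{\psi<\tau+\delta\}$ into $\{\psi<\tau-\delta\}$. Hence $\{\psi<a\}\subset\{\psi<b\}$ is a homotopy equivalence for $\tau-\delta\le a\le b\le\tau+\delta$.

By compactness of intervals, the same holds for all $0\le a\le b$. These open sets exhaust $X$, so Whitehead's theorem finishes the proof. ∎

**Theorem 4.2.** *Let $X$ be a connected nonsingular real algebraic set with odd Euler characteristic, for instance $\mathbb R^n$, equipped with a complete Riemannian metric.*

(i) *Let $t$ be a Pareto value with $[f(X)]_{t+\epsilon_0\mathbf 1}$ bounded for some $\epsilon_0>0$. If $t+\tau\mathbf 1$ is regular for every $\tau>0$, then $t$ is attained.*

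(ii) *If (B) holds and every strictly dominated level is regular, then all conclusions of Theorem 4.1 hold.*

*Proof.* By Lemma 4.2, the relevant strict sublevel sets have Euler characteristic $\chi(X)$. Apply Theorems 3.1 and 4.1, respectively. ∎

In particular, a polynomial on $\mathbb R^n$ with a finite, unattained infimum has a critical value or a tangency value at infinity *strictly above* that infimum. Nondegenerate critical points can also be counted.

**Corollary 4.1.** *Let $f\colon\mathbb R^n\to\mathbb R$ be a polynomial bounded from below, with $K^+_\infty(f)\subset\{\inf f\}$. Suppose that its critical points with $f>\inf f$ are nondegenerate, and let $N$ be their number. Then $\chi(\operatorname{argmin}f)+N$ is odd. In particular, the infimum is attained if $N$ is even.*

*Proof.* These critical points form a discrete semi-algebraic set, so $N$ is finite. For the complete metric $(1+\|x\|^2)^{-1}dx^2$, the function $f$ satisfies the Palais–Smale condition at every level above $\inf f$. Take $\epsilon$ small and $b$ large. By Morse theory [18], $\{f<b\}$ is obtained, up to homotopy, from $\{f<\inf f+\epsilon\}$ by attaching $N$ cells. It is contractible by Lemma 4.2. Now apply Theorem 3.1. ∎

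For instance, the polynomial of Example 3.1(i) has no minimizer and exactly one critical point, a nondegenerate saddle.

**Corollary 4.2 (Frank–Wolfe theorem under hidden convexity).** *Let $f$ be a polynomial map on a nonempty real algebraic set $X$. Assume one of the following:*

(a) *There is a homeomorphism $\Phi$ from a convex subset of a Euclidean space onto $X$ such that every $f_i\circ\Phi$ is convex.*

(b) *$X$ is connected and nonsingular, $\chi(X)$ is odd, and all the $f_i$ are geodesically convex for one complete Riemannian metric on $X$.*

*Then $f(X)+\mathbb R^m_+$ is closed and convex, and all conclusions of Theorem 4.1 hold. Moreover, if*
$$v:=\inf\{f_1(x)\mid x\in X,\ f_i(x)\le0,\ i=2,\dots,m\}$$
*is finite, then it is attained, and, without any constraint qualification,*
$$v=\sup_{\lambda\ge0}\ \inf_{x\in X}\Big(f_1(x)+\sum_{i=2}^m\lambda_if_i(x)\Big).$$

*Proof.* Joining points by segments in case (a), or by geodesics in case (b), shows that $U$ is convex. So (B) holds by Lemma 4.1. In case (a), every nonempty strict sublevel set is contractible, and Theorem 4.1 applies.

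In case (b), let $t$ be strictly dominated. Choose $x_0$ and $\gamma>0$ with $f(x_0)\le t-2\gamma\mathbf 1$. Let $t'\ge t-\gamma\mathbf 1$ and $f(x)\le t'$. Let $\xi$ be the initial velocity of a minimizing geodesic from $x$ to $x_0$, parametrized by $[0,1]$. For each active index $i$,
$$\langle\nabla f_i(x),\xi\rangle\le f_i(x_0)-t_i'\le-\gamma.$$
Hence $\operatorname{dist}(x,x_0)\,\nu(x,t')\ge\gamma$ whenever some index is active. Thus $t$ is regular, and Theorem 4.2(ii) applies.

Finally, up to the order of coordinates, the closed convex set $U$ is the epigraph of the value function
$$b\mapsto\inf\{f_1(x)\mid x\in X,\ f_i(x)\le b_i,\ i\ge2\}.$$
This gives attainment. The value function is lower semicontinuous, convex and finite at $0$, hence proper. By the Fenchel–Moreau theorem it equals its biconjugate, and at $b=0$ this is the stated formula. ∎

**Remark 4.1.**

(i) If the functions $f_i\circ\Phi$ in (a) are only quasi-convex, (O) still holds. Theorem 4.1 then applies whenever (B) holds, for example when all sections are bounded.

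(ii) The parity assumption in (b) cannot be dropped. On $X=\mathbb R^2\setminus\{0\}$, the metric $\|x\|^{-2}dx^2$ is that of a complete flat cylinder with axial coordinate $r=\log\|x\|$. The polynomial $\|x\|^2=e^{2r}$ is geodesically convex and has no minimizer.

## 5 Conclusions

For polynomial problems with bounded sections, the parity of one Euler characteristic is exactly the homotopy information that forces a Pareto value to be attained. The same parity proves the Frank–Wolfe theorem for convex polynomial programs and extends it to hidden and geodesic convexity. These criteria complement those of [12]: they restrict the topology of the sublevel sets, but allow properness to fail at the optimal level.

Two questions remain open here. Theorem 3.2 does not determine which pairs occur for a prescribed degree or number of variables. We also do not know whether (B) can be removed for polynomial maps on $\mathbb R^n$ that become quasi-convex after a homeomorphism.
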